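# Discrete Approximations, Relaxation, and Optimization of Nonconvex Differential Inclusions beyond the Modified One-Sided Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donchev, Farkhi, and Mordukhovich proved strong convergence of discrete optimal solutions to relaxed local minimizers of Bolza problems under a *modified* one-sided Lipschitz (MOSL) condition. For bounded, almost continuous, compact-valued inclusions in separable Hilbert spaces, we show that the *standard* one-sided Lipschitz (or Osgood) condition suffices unless the optimal velocity is *flat*, i.e., neither an extreme nor an interior point of the convexified velocity set. At flat velocities a pointwise condition weaker than MOSL is enough. For velocity sets in $\mathbb R^n$ whose hulls have nonempty interior and a closed set of extreme points, the exception of flat velocities is sharp. Under a regularity condition strictly weaker than MOSL, we also obtain a Bogolyubov-type theorem and a *necessary and sufficient* condition for strong convergence of asymptotically optimal discrete solutions. This criterion involves no relaxation and covers all intermediate local minimizers of free-endpoint problems. Under uniform versions of the hypotheses it holds for *noncompact* velocity sets.

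**Keywords.** Differential inclusions; Euler scheme; One-sided Lipschitz condition; Young measures; Bolza problem; Strong convergence

**Mathematics Subject Classifications.** 34A60, 49J45, 49M25

## 1 Introduction

We consider the differential inclusion

$$\dot x(t)\in F(t,x(t))\ \text{ for a.e. } t\in T:=[0,1],\qquad x(0)=x_0,\tag{1.1}$$

with nonconvex velocity sets in a separable Hilbert space $H$, and Bolza problems over its trajectories. When the running cost depends on the velocity, discrete approximations must converge in $W^{1,p}$ and not only uniformly.

For Lipschitzian $F$, such convergence is due to Mordukhovich [15, 16], and the corresponding Bogolyubov theorem is proved in [7]. Donchev [10] treated Kamke-type conditions. The *one-sided Lipschitz* (OSL) condition requires only that for all $x,y$ and $v\in F(t,y)$ some $w\in F(t,x)$ satisfy

$$\langle x-y,w-v\rangle\le L|x-y|^2.\tag{1.2}$$

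It yields uniform approximation and relaxation theorems [8, 9, 11]. These results, like the recent Filippov-type theorems in [2, 13], control states rather than velocities.

To control velocities, Donchev, Farkhi, and Mordukhovich [12] introduced the MOSL condition: the same $w$ must satisfy both (1.2) and

$$|w-v|\le f(t,|x-y|),\tag{1.3}$$

where $f$ is almost continuous and $f(t,0)=0$. For compact-valued MOSL inclusions, their Theorem 5.1 gives strong convergence of discrete optimal solutions to any relaxed intermediate local minimizer, and to any strong local minimizer if the endpoint is free. Mordukhovich and Tian [17] studied the implicit scheme for convex-valued OSL inclusions, with strong convergence under an additional Lipschitz or graph-convexity hypothesis. Their $W^{1,2}$ theorem for optimal solutions, like the more recent one in [5], again concerns relaxed minimizers.

We improve [12, Theorem 5.1] in three directions.

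1. *The modification (1.3) is needed only at flat velocities of the minimizer*, and there it can be weakened (Theorems 3.5 and 5.1(ii)). Conversely, for the finite-dimensional velocity sets described in the abstract, at a flat velocity the OSL condition is insufficient even with any prescribed concave non-Osgood modulus of continuity (Theorem 3.6).

2. *Relaxed minimality is replaced by a necessary and sufficient condition* stated in terms of the original inclusion (Theorem 5.1(iii)). This holds for a class of "regular" OSL mappings that strictly contains the MOSL ones. It reaches minimizers not covered by [12] even when $F$ is constant. The Bogolyubov theorem extends to the same class (Theorem 4.1).

3. *Compactness of the velocity sets*, which [12] regarded as seemingly essential, is not needed for this criterion when the data are uniformly continuous and our weakening of MOSL holds uniformly (Theorem 5.3).

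The main tool is a penalized selection rule that replaces the projection rule of [12]. It allows large velocity corrections, provided that they are rare.

Section 2 contains the assumptions and two lemmas. Section 3 treats strong approximation and its sharpness, Section 4 relaxation, and Section 5 the Bolza problem. We write $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $\|\cdot\|_p$ for the $L^p$-norm on $T$.

## 2 Basic Assumptions and Preliminaries

Fix a continuous nondecreasing function $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$, $\kappa(s)\ge s$, and $\int_0^1ds/\kappa(s)=\infty$. Except in Theorem 5.3 and Example 5.4, we assume the following.

**(A1)** $F$ has nonempty compact values in $M\mathbb B$ and is *almost continuous*: for each $\varepsilon>0$ it is Hausdorff continuous on $T_\varepsilon\times H$ for some compact $T_\varepsilon\subset T$ with $\operatorname{mes}(T\setminus T_\varepsilon)<\varepsilon$.

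**(A2)** There is $L\ge0$ such that, for a.e. $t$, all $x,y\in H$, and all $v\in F(t,y)$, some $w\in F(t,x)$ satisfies

$$\langle x-y,w-v\rangle\le L\kappa(|x-y|^2).$$

The OSL condition is the case $\kappa(s)=s$. Call $t$ *good* if (A2) holds at $t$ and $F(t,\cdot)$ is continuous. Almost every $t$ is good. An *arc* is an $M$-Lipschitz function $x\colon T\to H$ with $x(0)=x_0$, and a *trajectory* is an arc solving (1.1).

It is enough to have (A1) and (A2) in a tube around the reference arc. Indeed, multiply $F$ by a Lipschitz cutoff $\chi$ that is supported in the tube and equals one on a smaller tube. The identity $\chi(x)w-\chi(y)v=\chi(x)(w-v)+(\chi(x)-\chi(y))v$ shows that the product, extended by $\{0\}$, satisfies (A2) globally. Thus the localized setting of [12] is covered.

**Partitions.** Let $\Delta_k=\{0=t_0<t_1<\dots<t_{n_k}=1\}$ have mesh $h_k\to0$. Put $\ell_j:=t_{j+1}-t_j$ and $\tau_k(t):=t_j$ on $[t_j,t_{j+1})$. An *Euler polygon* on $\Delta_k$ is an arc $z$ with constant velocity on each step and

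$$\dot z(t)\in F(t_j,z(t_j)),\qquad t\in(t_j,t_{j+1}).$$

The sequence $\{\Delta_k\}$ is *admissible* if its nodes in $(0,1)$ are good and, for each $\varepsilon>0$, the set $T_\varepsilon$ in (A1) can be chosen so that

$$\operatorname{mes}\{t\mid t\notin T_\varepsilon\ \text{ or }\ \tau_k(t)\notin T_\varepsilon\}\le\varepsilon\quad\text{for all large }k.\tag{2.1}$$

If $F$ is continuous, then every $t$ is good and every sequence with $h_k\to0$ is admissible.

Admissible sequences always exist and depend only on $F$. Take increasing compact sets $T^n$ of good points with $\operatorname{mes}(T\setminus T^n)\le1/n$ and $F$ continuous on $T^n\times H$. In each interval $(j/k,(j+1)/k)$ choose a node from $T^n$ with $n$ least possible. At most $k/n$ of these intervals miss $T^n$, so $\operatorname{mes}\{\tau_k\notin T^n\}\le2/n+1/k$.

**Young measures.** An *integrand* is a function $\psi(t,x,v)$ that is measurable in $t$, continuous in $(x,v)$, and dominated on bounded sets by a summable function of $t$. A *Young measure* is a measurable family $\nu=(\nu_t)$ of probability measures on $M\mathbb B$. Measurable functions $v_k\colon T\to M\mathbb B$ *generate* $\nu$ if

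$$\int_T\psi(t,x_k(t),v_k(t))\,dt\to\int_T\!\int\psi(t,x(t),v)\,d\nu_t(v)\,dt\tag{2.2}$$

for all integrands independent of $x$. We use the following standard facts; see [4].

- This convergence is metrizable, and every Young measure is generated by some sequence.
- If $v_k$ generate $\nu$ and bounded measurable functions $x_k$ converge uniformly to $x$, then (2.2) holds for all integrands.
- If also $w_k$ generate $\mu$ and $\int_S|w_k-v_k|\,dt\to0$, then $\mu_t=\nu_t$ a.e. on $S$.
- A sequence has a generating subsequence if it is *tight*: for each $\varepsilon>0$ some compact $K$ satisfies $\operatorname{mes}\{v_k\notin K\}\le\varepsilon$ for all large $k$.

A *generalized trajectory* is a pair $(x,\nu)$ of an arc and a Young measure such that, for a.e. $t$, the measure $\nu_t$ is carried by $F(t,x(t))$ and has barycenter $\dot x(t)$. Arcs $y_k$ *realize* $(x,\nu)$ if $y_k\to x$ uniformly and $\dot y_k$ generate $\nu$. For $\nu_t=\delta_{\dot x(t)}$ this is equivalent to $y_k\to x$ in $W^{1,p}$ for one, and hence every, $p\in[1,\infty)$. We call this *strong convergence*.

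The next two lemmas adapt results of Donchev [9]. We prove them in the form needed below.

**Lemma 2.1. (Compactness of Approximate Trajectories)** *Let $\tau_k$ be either the identity or the node maps of an admissible sequence. Let $\sigma_k\colon T\to T$ be measurable with $\sigma_k(t)-t\to0$ uniformly, and let arcs $y_k$ satisfy $\dot y_k(t)\in F(\tau_k(t),y_k(\sigma_k(t)))$ a.e. Then a subsequence realizes a generalized trajectory $(x,\mu)$, and along it*

$$\int_Td_H\big(F(\tau_k(t),y_k(\sigma_k(t))),F(t,x(t))\big)\,dt\to0.\tag{2.3}$$

**Proof.** We start with an observation. Let $K$ be compact and $w_k(t)\in F(\tau_k(t),K)$ be measurable. By (2.1), for large $k$ the integrals of $w_k$ over subintervals of $T$ lie within $M\varepsilon$ of the compact set $\overline{\rm co}\,(F(T_\varepsilon\times K)\cup\{0\})$. Hence all these integrals form a totally bounded set. The same is true for the family of all measurable $w(t)\in F(t,K)$.

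Fix $N\in\mathbb N$. Construct arcs $\xi_k$ successively on $[i/N,(i+1)/N]$ by letting $\dot\xi_k(t)$ be a measurable minimizer of $\langle p(t),\cdot\rangle$ over $F(\tau_k(t),\xi_k(i/N))$, where $p(t):=\xi_k(i/N)-y_k(\sigma_k(t))$. By the observation, induction on $i$, and the Arzelà–Ascoli theorem, $\{\xi_k\}$ is precompact in $C(T;H)$.

Put $e:=\xi_k-y_k$. For large $k$ we have $|p-e|\le2M/N$, and (A2) gives $\langle p,\dot e\rangle\le L\kappa(|p|^2)$ for a.e. $t\ge1/N$. Therefore, with $C,C'>0$ depending only on $M$, the function $r:=|e|^2+C/N$ satisfies

$$r(t)\le C'/N+2L\int_0^t\kappa(r(s))\,ds.$$

The Osgood–Bihari inequality gives $\int_{C'/N}^{r(t)}ds/\kappa(s)\le2L$. Thus $\limsup_k\|\xi_k-y_k\|_\infty\to0$ as $N\to\infty$. It follows that $\{y_k\}$ is totally bounded, and a subsequence converges uniformly to an arc $x$.

Outside the set in (2.1), the integrand in (2.3) tends to zero uniformly, because $F$ is continuous on $T_\varepsilon\times H$ and $T_\varepsilon\times x(T)$ is compact. This proves (2.3). Outside the same set, $\dot y_k(t)$ lies in the compact set $F(T_\varepsilon\times K)$, where $K$ is the closure of $\bigcup_ky_k(T)$. So a further subsequence of $\dot y_k$ generates some $\mu$. Testing (2.2) with $\operatorname{dist}(v;F(t,x(t)))$ and with functions linear in $v$ shows that $(x,\mu)$ is a generalized trajectory. □

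**Lemma 2.2. (Trajectories with Almost Minimizing Velocities)** *For every integrand $\psi$ and every $\eta>0$ there is a trajectory $x$ such that*

$$\psi(t,x(t),\dot x(t))\le\min_{w\in F(t,x(t))}\psi(t,x(t),w)+\eta\quad\text{a.e.}$$

**Proof.** We use the selection method originating in [1]. Let $G(t,x)$ be the closure of the set of $w\in F(t,x)$ with $\psi(t,x,w)<\min_{F(t,x)}\psi(t,x,\cdot)+\eta$. Then $G(t,\cdot)$ is lower semicontinuous for a.e. $t$, and $G(\cdot,x(\cdot))$ is measurable for continuous $x(\cdot)$. By dominated convergence, the map assigning to $x\in C(T;H)$ the set of measurable selections of $G(\cdot,x(\cdot))$ is lower semicontinuous into $L^1(T;H)$.

The Bressan–Colombo theorem [6] states that a lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection. Let $R$ be such a selection of our map.

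Set $K_0:=\{x_0\}$. Let $K_{i+1}$ be the closed convex hull of the points $x_0+\int_0^tw\,ds$ with $t\in T$ and $w(s)\in F(s,K_i)$ a.e. These sets increase, and they are compact by the observation in the previous proof.

Put $\sigma_k(t):=\max\{t-1/k,0\}$. The arcs with $x(t)\in K_i$ for $t\le i/k$, $i=1,\dots,k$, form a nonempty compact convex set, which the continuous operator $x\mapsto x_0+\int_0^{\,\cdot}R(x\circ\sigma_k)\,ds$ maps into itself. Schauder's theorem gives a fixed point $x_k$. By Lemma 2.1 a subsequence converges uniformly to some $x$, and the continuity of $R$ yields $\dot x=R(x)$. □

## 3 Strong Approximation of Trajectories under Discretization

**Definition 3.1. (Regular Measures and Velocities)** Let $t$ be good, and let $\nu$ be a probability measure on $F(t,y)$ with barycenter $b$. The *depth* of $b$ in direction $e$ is

$$D(e):=\sup_{u\in F(t,y)}\langle e,b-u\rangle\ge0.$$

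The measure $\nu$ is *steerable* if for each $\varepsilon>0$ there are $L_\varepsilon\ge0$ and $\rho_\varepsilon>0$ such that, whenever $|x-y|\le\rho_\varepsilon$ and $v\in\operatorname{supp}\nu$, some $w\in F(t,x)$ satisfies

$$|w-v|\le\varepsilon,\qquad\langle x-y,w-v\rangle\le L_\varepsilon\kappa(|x-y|^2)+\varepsilon D(x-y).\tag{3.1}$$

It is *rigid* if no other probability measure on $F(t,y)$ has barycenter $b$. It is *regular* if it is steerable or rigid. A velocity $v\in F(t,y)$ is regular if $\delta_v$ is, and $F$ is *regular at* $(t,y)$ if all probability measures on $F(t,y)$ are.

The constants in (3.1) may depend on $(t,y,\nu)$ in any way. A point of a compact set $C$ is *flat* if it is neither an extreme nor an interior point of $\overline{\rm co}\,C$.

**Proposition 3.2. (Sufficient Conditions for Regularity)** *The following hold for a.e. $t$ and all $y$.*

(i) *If $F$ is MOSL, or if $|x-y|\,d_H(F(t,x),F(t,y))\le{\rm const}\cdot\kappa(|x-y|^2)$ for $x$ near $y$, then every measure on $F(t,y)$ is steerable.*

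(ii) *A measure whose barycenter is interior to $\overline{\rm co}\,F(t,y)$ is steerable.*

(iii) *Every nonflat velocity is regular.*

(iv) *If $H=\mathbb R^n$, then $F$ is regular at $(t,y)$ in each of these cases: $n=1$; ${\rm co}\,F(t,y)$ is strictly convex; $F(t,y)$ is finite and any $n+1$ or fewer of its points are affinely independent.*

**Proof.** For (i), use the point $w$ from (1.2) and (1.3), or a point of $F(t,x)$ nearest to $v$. In (ii) we have $D(e)\ge c|e|$ with $c\in(0,1]$, so a nearest point satisfies (3.1) once $d_H(F(t,x),F(t,y))\le c\varepsilon$.

By Bauer's theorem, an extreme point $v$ of a compact convex set is represented only by $\delta_v$. Together with (ii), this proves (iii) and the first two cases of (iv). In the last case, a measure with barycenter on the boundary is carried by a supporting hyperplane, hence by an affinely independent set, and so is rigid. □

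**Example 3.3. (Regular Mappings That Are Not MOSL)** For any continuous $a\colon\mathbb R\to[-1/2,1/2]$, the mapping $F(x)=\{-1,a(x),1\}$ is OSL with $L=0$ and regular. It is MOSL only if $a$ itself is OSL.

For a planar example, let $a\colon\mathbb R\to[0,1/2]$ be continuous and nonincreasing, and put

$$F(x)=\{(-1,a(x_1)),\,(-1,1),\,(1,0),\,(1,1)\}.$$

Let $e=x-y$. If the first point is the only minimizer of $\langle e,\cdot\rangle$ over $F(y)$, then $e_2>0$ and $e_1>0$, so $e_2a(x_1)\le e_2a(y_1)$. Hence $F$ is OSL with $L=0$, and it is regular by (iv). Taking $e_2=\pm e_1$ small shows that $F$ is MOSL only if $a$ is Lipschitz.

The next lemma shows that rare large corrections absorb the depth term in (3.1). For $\lambda\ge0$ put

$$\Phi_\lambda(t,y,e,v):=\inf_{w\in F(t,y+e)}\big[\langle e,w-v\rangle+\lambda|w-v|\big].$$

**Lemma 3.4. (Penalized One-Sided Estimate)** *If $\nu$ is steerable, then for each $\varepsilon\in(0,1]$ there is $m\in\mathbb N$ such that*

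$$\int\Phi_\lambda(t,y,e,v)\,d\nu(v)\le m\kappa(|e|^2)+\lambda\varepsilon\quad\text{for all }|e|\le1/m,\ \lambda\ge0.\tag{3.2}$$

**Proof.** Put $\theta:=\varepsilon/(1+2M)$ and let $|e|\le\rho_\theta$. Take any $u\in F(t,y+e)$. For $v\in\operatorname{supp}\nu$, let $w$ satisfy (3.1) with $\theta$ in place of $\varepsilon$. Bounding the infimum by a weighted mean of the values at $w$ and $u$ gives

$$\Phi_\lambda\le(1-\theta)\big[L_\theta\kappa(|e|^2)+\theta D(e)+\lambda\theta\big]+\theta\big[\langle e,u-v\rangle+2M\lambda\big].$$

Integrate in $v$ and take the infimum in $u$. By (A2), $\inf_u\langle e,u-b\rangle\le L\kappa(|e|^2)-D(e)$. The resulting coefficient of $D(e)$ is $-\theta^2$, so (3.2) holds for $m\ge\max\{L_\theta+L,1/\rho_\theta\}$. □

The selection rule in the next proof is a version of the extremal shift of Krasovskii and Subbotin [14] with a penalty term; compare the drift-plus-penalty method [18]. The use of rigidity extends the familiar passage from weak to strong convergence at extreme points [3, 20].

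**Theorem 3.5. (Realization of Regular Generalized Trajectories)** *Assume* (A1) *and* (A2). *Let $(\tilde x,\nu)$ be a generalized trajectory such that $\nu_t$ is a regular measure on $F(t,\tilde x(t))$ for a.e. $t$. Then:*

(i) *On every admissible sequence of partitions, $(\tilde x,\nu)$ is realized by Euler polygons.*

(ii) *$(\tilde x,\nu)$ is realized by trajectories of* (1.1).

*In particular, every trajectory whose velocity is a.e. regular, for instance a.e. nonflat, is a strong limit of Euler polygons.*

**Proof.** Fix an admissible sequence $\{\Delta_k\}$. Choose functions $v_k\colon T\to M\mathbb B$ that are constant on the steps of $\Delta_k$ and generate $\nu$. To obtain them, average a generating sequence over the steps and pass to a diagonal sequence.

Let $E_{\varepsilon,m}$ be the set of good $t$ at which (3.2) holds for $y=\tilde x(t)$ and the measure $\nu_t$. These sets increase with $m$. They are measurable, since by continuity it suffices to test countably many pairs $(e,\lambda)$. Put $S:=\bigcap_n\bigcup_mE_{1/n,m}$. By Lemma 3.4, $\nu_t$ is rigid for a.e. $t\notin S$.

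**Step 1: a Lyapunov function.** Fix $\varepsilon=1/n$. Choose $m\ge L$ so that $E:=E_{\varepsilon,m}$ satisfies $\operatorname{mes}(S\setminus E)\le\varepsilon$. Put $N:=m/\varepsilon$ and $r:=\min\{\varepsilon,1/m\}$, and let

$$V(e):=\frac12\int_0^{|e|^2}\frac{ds}{\kappa(s+\delta)},\qquad\nabla V(e)=\frac e{\kappa(|e|^2+\delta)}.\tag{3.3}$$

Since $\int_0^1ds/\kappa=\infty$, we can fix $\delta>0$ such that $V(e)>2m$ whenever $|e|\ge r$. For $a\in[0,1]$ define

$$\psi(e,w,v,a):=\langle\nabla V(e),w-v\rangle+Na|w-v|,$$

$$\Psi(t,e,v,a):=\min_{w\in F(t,\tilde x(t)+e)}\psi(e,w,v,a).$$

The function $\psi$ is uniformly continuous on bounded sets. Moreover, for a.e. $t$,

$$\int\Psi(t,e,v,1_E(t))\,d\nu_t(v)\le2m\quad\text{whenever }|e|\le r.\tag{3.4}$$

For $t\in E$ this is (3.2) with $\lambda=N\kappa(|e|^2+\delta)$, divided by $\kappa(|e|^2+\delta)$. For $t\notin E$, (A2) bounds the integrand by $L$.

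**Step 2: the approximating arcs.** Let $a_k$ be the averages of $1_E$ over the steps of $\Delta_k$, so that $a_k\to1_E$ in $L^1$. For (i), let $y_k$ be an Euler polygon whose velocity on each step minimizes

$$w\mapsto\psi\big(y_k(t_j)-\tilde x(t_j),w,v_k(t_j),a_k(t_j)\big)\quad\text{over }F(t_j,y_k(t_j)).$$

For (ii), let $y_k$ be the trajectory given by Lemma 2.2 for the integrand $\psi(x-\tilde x(t),w,v_k(t),a_k(t))$ and $\eta=1/k$. The rest of the proof is the same in both cases.

Take any subsequence with the properties in Lemma 2.1. Let $x$ be its limit and put $e:=x-\tilde x$. By (2.3) and the uniform continuity of $\psi$,

$$\psi\big(e(t),\dot y_k(t),v_k(t),1_E(t)\big)-\Psi\big(t,e(t),v_k(t),1_E(t)\big)\to0\quad\text{in }L^1.$$

Integrate over $[0,s]$. Since $\dot y_k-v_k\to\dot e$ weakly and $v_k$ generate $\nu$, we obtain

$$V(e(s))+N\lim_k\int_{E\cap[0,s]}|\dot y_k-v_k|\,dt=\int_0^s\!\!\int\Psi\big(t,e(t),v,1_E(t)\big)\,d\nu_t(v)\,dt.\tag{3.5}$$

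If $s$ were the first time with $|e(s)|=r$, then (3.4) and (3.5) would give $V(e(s))\le2m$, contrary to the choice of $\delta$. Hence $\|e\|_\infty<r$. Now (3.5) with $s=1$ gives $\lim_k\int_E|\dot y_k-v_k|\,dt\le2m/N=2\varepsilon$.

Every subsequence contains one of this kind. So for the whole sequence,

$$\limsup_k\Big(\|y_k-\tilde x\|_\infty+\int_S|\dot y_k-v_k|\,dt\Big)\le(3+2M)\varepsilon.$$

**Step 3: rigidity.** Neither $S$ nor $v_k$ depends on $\varepsilon$. A diagonal choice therefore gives Euler polygons on $\Delta_k$, respectively trajectories, with $y_k\to\tilde x$ uniformly and $\int_S|\dot y_k-v_k|\,dt\to0$.

By Lemma 2.1, each subsequence has a further one realizing a generalized trajectory $(\tilde x,\mu)$. Then $\mu_t=\nu_t$ a.e. on $S$. For a.e. $t\notin S$ both measures are carried by $F(t,\tilde x(t))$ and have barycenter $\dot{\tilde x}(t)$, so they agree by rigidity. Hence the whole sequence realizes $(\tilde x,\nu)$. □

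We next determine when the OSL condition suffices, given the shape of the velocity set and the modulus of continuity. The counterexample uses a non-Osgood escape, as does the classical example of Pliś [19].

**Theorem 3.6. (Sharpness at Flat Velocities)** *Let $C\subset\mathbb R^n$ be compact. Suppose that ${\rm co}\,C$ has nonempty interior and a closed set of extreme points; the latter is automatic for polytopes and for $n\le2$. Let $v\in C$, and let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.*

*Consider all pairs $(F,\bar x)$ in which $F$ is bounded, continuous, compact-valued, and OSL, $\bar x$ is a trajectory, and*

$$d_H(F(t,x),F(t,y))\le{\rm const}\cdot\omega(|x-y|),\qquad F(t,\bar x(t))-\dot{\bar x}(t)=C-v\ \text{ a.e.}$$

*The following are equivalent.*

(a) *The point $v$ is not flat in $C$, or $\int_0^1dr/\omega(r)=\infty$.*

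(b) *For each such pair, $\bar x$ is a strong limit of Euler polygons on every sequence of partitions with $h_k\to0$.*

(c) *For each such pair, the same holds on some sequence of partitions with $h_k\to0$.*

**Proof.** The implication (a)⇒(b) follows from Theorem 3.5 and Proposition 3.2. In the Osgood case take $\kappa(s)=s+\sqrt s\,\omega(\sqrt s)$, which is allowed because $\omega(r)\ge r\omega(1)$ on $[0,1]$. The implication (b)⇒(c) is trivial.

Suppose that (a) fails, and translate $C$ so that $v=0$. Choose a unit vector $p$ with $\langle p,\cdot\rangle\ge0$ on $C$ and a point $c\in\operatorname{int}{\rm co}\,C$. Put $\alpha:=\min\{1,\langle p,c\rangle\}>0$. Choose $\rho>0$ such that $2\rho\mathbb B$ contains no extreme point of ${\rm co}\,C$. Let $\theta\colon\mathbb R^n\to[0,1]$ be continuous, equal to $1$ on $\rho\mathbb B$ and to $0$ outside $2\rho\mathbb B$. The function $\omega_1(r):=\min\{\omega(r),\sqrt r,1\}$ is concave, and $\int_0^1dr/\omega_1<\infty$. Define

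$$C(r):=\{w+\theta(w)\omega_1(r)(c-w)\mid w\in C\}.\tag{3.6}$$

Extreme points are not moved, so ${\rm co}\,C(r)={\rm co}\,C$. Hence

$$\bar x(t):=-\tfrac12t^2p,\qquad F(t,x):=-tp+C(|x-\bar x(t)|)$$

is a pair of the required kind, with OSL constant $0$.

Let $z$ be an Euler polygon on any partition, and put $e:=z-\bar x$ and $s_j:=\langle p,e(t_j)\rangle$. On the $j$th step $\dot z=-t_jp+u_j$, where $u_j$ is obtained from some $w_j\in C$ by (3.6). Thus

$$s_{j+1}=s_j+\ell_j\langle p,u_j\rangle+\ell_j^2/2\ge s_j\ge0.$$

Call the step *slow* if $|w_j|\le\rho$. On a slow step $\langle p,u_j\rangle\ge\alpha\omega_1(s_j)$, and we claim that

$$\int_{s_j}^{s_{j+1}}\frac{dr}{\omega_1(r)}\ge\frac{\alpha\ell_j}3.\tag{3.7}$$

If $\ell_j^2\le s_j$, then $\alpha\ell_j\omega_1(s_j)\le s_j$ and $\omega_1\le2\omega_1(s_j)$ on $[s_j,2s_j]$, so the integral is at least $\alpha\ell_j/2$. If $\ell_j^2>s_j$, then $\omega_1\le\ell_j\sqrt{3/2}$ on $[s_j,s_j+\ell_j^2/2]$, so it is at least $\ell_j/3$.

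By (3.7), the slow steps have total length at most $(3/\alpha)\int_0^{\|e\|_\infty}dr/\omega_1$. On all other steps

$$|\dot z-\dot{\bar x}|\ge\rho-\omega_1(\|e\|_\infty)\operatorname{diam}C-\ell_j.$$

Consequently, $h_k\to0$ and $\|z_k-\bar x\|_\infty\to0$ imply $\liminf_k\|\dot z_k-\dot{\bar x}\|_1\ge\rho$. So (c) fails. □

## 4 Bogolyubov-Type Relaxation Theorem

Let $g$ be an integrand. Let $\hat g(t,x,\cdot)$ be the greatest convex lower semicontinuous function not exceeding $g(t,x,\cdot)$ on $F(t,x)$. A *relaxed trajectory* is an arc with $\dot x(t)\in\overline{\rm co}\,F(t,x(t))$ a.e. For $b\in\overline{\rm co}\,F(t,x)$ we have

$$\hat g(t,x,b)=\min\Big\{\int g(t,x,v)\,d\nu(v)\ \Big|\ \nu(F(t,x))=1,\ \int v\,d\nu=b\Big\},\tag{4.1}$$

where $\nu$ ranges over probability measures. Indeed, by compactness of $F(t,x)$ the minimum is attained and defines a convex lower semicontinuous minorant. By Jensen's inequality it is the greatest one.

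**Theorem 4.1. (Bogolyubov Theorem for Regular Inclusions)** *Assume* (A1) *and* (A2). *Let $\tilde x$ be a relaxed trajectory such that, for a.e. $t$, all probability measures on $F(t,\tilde x(t))$ with barycenter $\dot{\tilde x}(t)$ are regular. Then for every integrand $g$ there are trajectories $x_k\to\tilde x$ in $C(T;H)$ with*

$$\max_{s\in T}\Big|\int_0^s\big[g(t,x_k,\dot x_k)-\hat g(t,\tilde x,\dot{\tilde x})\big]\,dt\Big|\to0.$$

**Proof.** Choose a measurable selection $\nu_t$ of minimizers in (4.1) at $(t,\tilde x(t),\dot{\tilde x}(t))$. By Theorem 3.5(ii), some trajectories $x_k$ realize $(\tilde x,\nu)$. Then (2.2) gives convergence for each $s$. It is uniform in $s$ because the integrands have a common summable majorant. □

In separable spaces this contains [12, Theorem 4.2]. By Proposition 3.2(iv), it needs only (A1) and the standard OSL condition for scalar inclusions, and in $\mathbb R^n$ for strictly convex hulls or finite velocity sets in general position.

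**Proposition 4.2. (Flat Points Obstruct Relaxation)** *Let $C$ and $\omega$ be as in Theorem 3.6. Suppose that $C$ has a flat point and $\int_0^1dr/\omega<\infty$. Then the conclusion of Theorem 4.1 fails for some bounded continuous OSL mapping $F$ with modulus ${\rm const}\cdot\omega$ in $x$ and some relaxed trajectory with $F(t,\tilde x(t))\equiv C$.*

**Proof.** Keep the notation of (3.6), with the flat point translated to $0$. Let $a$ be an extreme point of ${\rm co}\,C$ with $\langle p,a\rangle=0$; then $|a|>2\rho$. Put

$$\tilde x(t):=ta/2,\qquad F(t,x):=C(|x-\tilde x(t)|),\qquad g(v):=-\max\{0,1-2|v|/\rho\}.$$

The measure $(\delta_0+\delta_a)/2$ shows that $\hat g\le-1/2$ along $\tilde x$.

Let $x$ be a trajectory with $e:=x-\tilde x$ uniformly small. Put $s:=\langle p,e\rangle$ and $A:=\{t\mid|\dot x(t)|\le\rho/2\}$. Then $s$ is nondecreasing, and $\dot s\ge\alpha\omega_1(|e|)$ a.e. on $A$. The derivative of a Lipschitz function vanishes a.e. on its zero set. Since $\dot e\ne0$ on $A$, we get successively $e\ne0$, $\dot s>0$, and $s>0$ a.e. on $A$. Hence

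$$\alpha\operatorname{mes}A\le\int_{\{s>0\}}\frac{\dot s}{\omega_1(s)}\,dt=\int_0^{s(1)}\frac{dr}{\omega_1(r)}.$$

Thus $\int_Tg(\dot x)\,dt\to0$ as $\|e\|_\infty\to0$. □

In the plane, if $C$ has no flat point, then all measures with barycenter on the boundary are rigid. So for planar $C$ whose hull has nonempty interior, continuity and the OSL condition guarantee the Bogolyubov property along arcs with $F(t,\tilde x(t))\equiv C$ *exactly* when $C$ has no flat point. In higher dimensions we do not know whether regularity is necessary in this sense.

## 5 Discrete Approximations of the Generalized Bolza Problem

Problem $(P)$ is to minimize

$$J[x]:=\varphi(x(1))+\int_Tg(t,x(t),\dot x(t))\,dt$$

over the *feasible* trajectories, those with $x(1)\in\Omega$. We assume:

**(A3)** $g$ is an integrand, $\varphi$ is continuous, and $\Omega$ is closed.

Let $\hat J$ be the same functional with $\hat g$ in place of $g$. Fix a feasible trajectory $\bar x$, and put

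$$Q[x]:=\|\dot x-\dot{\bar x}\|_2^2,\qquad\mathcal N_\varepsilon:=\{x\mid\|x-\bar x\|_\infty<\varepsilon,\ Q[x]<\varepsilon\}.$$

Following [15], $\bar x$ is an *intermediate local minimizer* (ILM) of radius $\varepsilon$ if it minimizes $J$ over the feasible trajectories in $\mathcal N_\varepsilon$. It is a *relaxed* one (RILM) if $J[\bar x]\le\hat J[x]$ for all relaxed trajectories $x\in\mathcal N_\varepsilon$ with $x(1)\in\Omega$. Since velocities are bounded, using the exponent $2$ is no restriction.

We call $\bar x$ *stable* with radius $\varepsilon$ if, for trajectories $x_i\in\mathcal N_\varepsilon$ of (1.1),

$$\operatorname{dist}(x_i(1);\Omega)\to0,\quad\limsup_i\big(J[x_i]+Q[x_i]\big)\le J[\bar x]\quad\Longrightarrow\quad Q[x_i]\to0.\tag{5.1}$$

If $\Omega=H$, every ILM is stable. More generally, $\bar x$ is stable if it is *calm*, meaning that for some $K\ge0$ it minimizes $J[x]+K\operatorname{dist}(x(1);\Omega)$ over the trajectories in $\mathcal N_\varepsilon$.

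Suppose that Euler polygons $\tilde z_k$ on $\Delta_k$ converge strongly to $\bar x$. A *tolerance sequence* is any sequence $\eta_k\to0$ with $\eta_k\ge|\tilde z_k(1)-\bar x(1)|$. As in [12], problem $(P_k)$ is to minimize

$$J_k[z]:=\varphi(z(1))+\int_Tg\big(t,z(\tau_k(t)),\dot z(t)\big)\,dt+Q[z]$$

over Euler polygons on $\Delta_k$ subject to

$$\max_j|z(t_j)-\bar x(t_j)|\le\varepsilon/2,\qquad Q[z]\le\varepsilon/2,\qquad\operatorname{dist}(z(1);\Omega)\le\eta_k.$$

Feasible polygons $z_k$ are *asymptotically optimal* if $J_k[z_k]-\inf(P_k)\to0$. We study the following property.

**(C$_\varepsilon$)** For every tolerance sequence, every asymptotically optimal sequence converges to $\bar x$ in $W^{1,p}(T;H)$ for all $p\in[1,\infty)$.

**Theorem 5.1. (Strong Convergence of Discrete Optimal Solutions)** *Assume* (A1)–(A3), *and let $\{\Delta_k\}$ be any admissible sequence. Let $\bar x$ be a feasible trajectory whose velocity is regular for a.e. $t$, which is automatic wherever it is not flat. Then polygons $\tilde z_k$ as above exist, and the following hold.*

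(i) *Problem $(P_k)$ has an optimal solution for all large $k$.*

(ii) *If $\bar x$ is a RILM of radius $\varepsilon$, then* (C$_\varepsilon$) *holds.*

(iii) *Suppose that, for some $r>0$, $F$ is regular at $(t,y)$ for a.e. $t$ and all $y$ with $|y-\bar x(t)|<r$. Then* (C$_\varepsilon$) *holds for some $\varepsilon>0$ if and only if $\bar x$ is stable with some radius. In particular, it holds for every calm minimizer, and for every ILM when $\Omega=H$.*

By Proposition 3.2(i), MOSL mappings satisfy both regularity hypotheses, so this theorem contains [12, Theorem 5.1].

**Proof.** The polygons $\tilde z_k$ exist by Theorem 3.5. They are feasible for large $k$, and $J_k[\tilde z_k]\to J[\bar x]$ by (2.2). The set of Euler polygons on $\Delta_k$ is compact, since $F$ has compact values and $F(t_j,\cdot)$ is continuous at the interior nodes. The constraints are closed and $J_k$ is continuous. This proves (i).

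Let $z_k$ be asymptotically optimal, so that $\limsup_kJ_k[z_k]\le J[\bar x]$. By Lemma 2.1, every subsequence has a further one realizing a generalized trajectory $(x,\mu)$. Along it,

$$Q[z_k]\to q:=\int_T\!\int|v-\dot{\bar x}(t)|^2\,d\mu_t\,dt.$$

The constraints and Jensen's inequality give $\|x-\bar x\|_\infty\le\varepsilon/2$, $Q[x]\le q\le\varepsilon/2$, and $x(1)\in\Omega$. Moreover,

$$\varphi(x(1))+\int_T\!\int g(t,x(t),v)\,d\mu_t\,dt+q\le J[\bar x].\tag{5.2}$$

To prove (C$_\varepsilon$), it suffices to show that $q=0$.

In case (ii), formula (4.1) bounds the left side of (5.2) from below by $\hat J[x]+q\ge J[\bar x]+q$. Hence $q=0$.

For sufficiency in (iii), let $\bar x$ be stable with radius $\varepsilon$, and decrease $\varepsilon$ so that $\varepsilon\le r$. By Theorem 3.5(ii), some trajectories $x_i$ realize $(x,\mu)$. Then $Q[x_i]\to q$ and $x_i(1)\to x(1)\in\Omega$, and $x_i\in\mathcal N_\varepsilon$ for large $i$. Also $J[x_i]+Q[x_i]$ tends to the left side of (5.2). So (5.1) gives $q=0$.

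For necessity, assume (C$_\varepsilon$). Then $\inf(P_k)\to J[\bar x]$ for every tolerance sequence. Suppose that $\bar x$ is not stable with radius $\varepsilon':=\min\{\varepsilon/4,r\}$. Then there are trajectories $x_i\in\mathcal N_{\varepsilon'}$ satisfying the premises of (5.1) with $Q[x_i]\ge q_0>0$. By Theorem 3.5, each $x_i$ is a strong limit of Euler polygons on $\Delta_k$. A diagonal choice yields, for large $k$, polygons $z_k\in\mathcal N_{\varepsilon/2}$ such that

$$\operatorname{dist}(z_k(1);\Omega)\to0,\qquad\limsup_kJ_k[z_k]\le J[\bar x],\qquad\liminf_kQ[z_k]\ge q_0.$$

Take $\eta_k:=\max\{\operatorname{dist}(z_k(1);\Omega),|\tilde z_k(1)-\bar x(1)|\}$. Then $z_k$ is asymptotically optimal but does not converge strongly to $\bar x$, contradicting (C$_\varepsilon$). □

The regularity hypothesis cannot be dropped from (ii). In the counterexample of Theorem 3.6, take $\varphi=g=0$ and $\Omega=\mathbb R^n$. Then $\bar x$ is a RILM, but no Euler polygons with $h_k\to0$ converge to it strongly.

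**Example 5.2. (A Minimizer That Is Neither Relaxed nor Strong)** Let $F\equiv\{-1,0,1\}\times[-1,1]$, $x_0=0$, $\Omega=\mathbb R^2$, $\varphi=0$, and $g=v_2^2/4-x_2^2v_1^2$. Since

$$J[x]\ge\|\dot x_2\|_2^2\big(\tfrac14-\|\dot x_1\|_2^2\big),$$

the arc $\bar x=0$ is an ILM, and Theorem 5.1(iii) applies. On the other hand, $x(t)=(0,\delta t)$ has $\hat J[x]\le-\delta^2/12$ for $0<\delta\le1$. Thus $\bar x$ is not a RILM. By Theorem 4.1 it is not a strong local minimizer either. Hence [12, Theorem 5.1] does not apply to it.

Finally, we remove compactness. The definition of steerability and the proof of Lemma 3.4 apply unchanged to closed bounded values.

**Theorem 5.3. (Convergence Criterion for Noncompact Velocity Sets)** *Assume the following.*

- *$F$ has nonempty closed values in $M\mathbb B$, is uniformly continuous on $T\times H$, and satisfies* (A2) *for all $t$.*
- *All Dirac measures $\delta_v$, $v\in F(t,y)$, are steerable with $L_\varepsilon,\rho_\varepsilon$ independent of $(t,y,v)$. This holds if* (1.2) *and* (1.3) *hold for all $t$ with $f$ independent of $t$.*
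- (A3) *holds, and $\varphi$ and $g(t,\cdot,\cdot)$ are uniformly continuous on bounded sets.*

*Then, on any partitions with $h_k\to0$, every trajectory is a strong limit of Euler polygons. A feasible trajectory satisfies* (C$_\varepsilon$) *for some $\varepsilon>0$ if and only if it is stable with some radius.*

**Proof.** For an arc $y$ put $\mathcal D[y]:=\int_T\operatorname{dist}(\dot y;F(t,y))\,dt$.

**Step 1: tracking.** We claim that for each $\beta\in(0,1)$ there is $\gamma(\beta)>0$ with the following property. If $\mathcal D[y]<\gamma(\beta)$, then on every sufficiently fine partition some Euler polygon $z$ satisfies $\|\dot z-\dot y\|_1\le6\beta$.

By the proof of Lemma 3.4, one number $m$ serves in (3.2), with $\varepsilon=\beta$, for all Dirac measures. Put $N:=m/\beta$. Take $V$ as in (3.3), with $\delta$ so small that $V(e)>5m$ for $|e|\ge1/m$. Let

$$\gamma:=\min\Big\{\beta,\ 1\Big/\sup_{2M\mathbb B}|\nabla V|\Big\}.$$

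Suppose that $\mathcal D[y]<\gamma$. Choose $v_j\in F(t_j,y(t_j))$ almost nearest to the mean of $\dot y$ over the $j$th step. The step means converge to $\dot y$ in $L^1$ and $F$ is uniformly continuous, so on fine partitions

$$\sum_j\int_{t_j}^{t_{j+1}}|\dot y-v_j|\,dt<\gamma.$$

Construct $z$ recursively, and write $e_j:=z(t_j)-y(t_j)$. As long as $|e_j|\le1/m$, inequality (3.2) provides a velocity $w_j\in F(t_j,z(t_j))$ with

$$\langle\nabla V(e_j),w_j-v_j\rangle+N|w_j-v_j|\le3m.$$

On fine partitions, the uniform continuity of $\nabla V$ on $2M\mathbb B$ gives

$$V(e_{j+1})-V(e_j)\le\langle\nabla V(e_j),e_{j+1}-e_j\rangle+\ell_j.$$

Summing over $j<l$, we obtain

$$V(e_l)+N\sum_{j<l}\ell_j|w_j-v_j|\le3m+2\le5m.$$

Thus $|e_l|<1/m$, and the construction continues to $t=1$. The same estimate yields $\|\dot z-\dot y\|_1\le5\beta+\gamma\le6\beta$, proving the claim. Applied to trajectories, it gives the first assertion of the theorem.

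**Step 2: exact trajectories.** The defect $\mathcal D$ of Euler polygons tends to zero uniformly with the mesh. Let $\mathcal D[y^0]<\gamma(\beta)$. Repeated use of Step 1 gives polygons $y^{i+1}$ with

$$\|\dot y^{i+1}-\dot y^i\|_1\le6\beta2^{-i},\qquad\mathcal D[y^{i+1}]<\min\{\gamma(\beta2^{-i-1}),2^{-i}\}.$$

They converge in $W^{1,1}$ to an arc $x$ with $\mathcal D[x]=0$ and $\|\dot x-\dot y^0\|_1\le12\beta$. Since $F$ has closed values, $x$ is a trajectory.

**Step 3: the criterion.** Let $\bar x$ be stable with radius $\varepsilon$, and let $z_k$ be asymptotically optimal. As before, $\limsup_kJ_k[z_k]\le J[\bar x]$. Since $\mathcal D[z_k]\to0$, Step 2 gives trajectories $x_k$ with $\|\dot x_k-\dot z_k\|_1\to0$. Uniform continuity and dominated convergence imply

$$J[x_k]+Q[x_k]-J_k[z_k]\to0.$$

Also $x_k\in\mathcal N_\varepsilon$ for large $k$, and $\operatorname{dist}(x_k(1);\Omega)\to0$. By (5.1), $Q[x_k]\to0$, and hence $Q[z_k]\to0$.

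Necessity is proved exactly as in Theorem 5.1(iii), whose argument used only the strong approximation of trajectories by Euler polygons. □

Theorem 5.3 does not assert that $(P_k)$ has exact minimizers. The last example shows that compactness is still needed to deduce stability from relaxed minimality.

**Example 5.4. (An Unstable Relaxed Minimizer)** Let $u_0,u_1,\dots$ be an orthonormal basis of $H$. Put $x_0=0$, $g=0$, $\varphi(x)=-2|x|^2$, and

$$F\equiv\{v\in\mathbb B\mid\langle v,u_0\rangle=0\},\qquad\Omega:=\{0\}\cup\{u_i/n+u_0/i\mid i\ge n\ge1\}.$$

The set $\Omega$ is closed, and $0$ is its only point reachable by relaxed trajectories. Hence $\bar x=0$ is a RILM.

For fixed $n$, the trajectories $x_i(t)=tu_i/n$ satisfy $\operatorname{dist}(x_i(1);\Omega)\to0$, $Q[x_i]=n^{-2}$, and $J[x_i]+Q[x_i]=-n^{-2}$. Since $n$ is arbitrary, $\bar x$ is not stable with any radius. By Theorem 5.3, (C$_\varepsilon$) fails for every $\varepsilon>0$.

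## References

[1] H.A. Antosiewicz, A. Cellina, Continuous selections and differential relations, J. Differential Equations 19 (1975) 386–398.

[2] R. Baier, E. Farkhi, A Filippov approximation theorem for strengthened one-sided Lipschitz differential inclusions, Comput. Optim. Appl. 86 (2023) 885–923.

[3] E.J. Balder, On weak convergence implying strong convergence in $L_1$-spaces, Bull. Austral. Math. Soc. 33 (1986) 363–368.

[4] E.J. Balder, Lectures on Young measure theory and its applications in economics, Rend. Istit. Mat. Univ. Trieste 31, suppl. 1 (2000) 1–69.

[5] A. Bouach, T. Haddad, B.S. Mordukhovich, Discrete approximations and optimality conditions for integro-differential inclusions, arXiv:2408.02856 (2024).

[6] A. Bressan, G. Colombo, Extensions and selections of maps with decomposable values, Studia Math. 90 (1988) 69–86.

[7] F.S. De Blasi, G. Pianigiani, A.A. Tolstonogov, A Bogolyubov-type theorem with a nonconvex constraint in Banach spaces, SIAM J. Control Optim. 43 (2004) 466–476.

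[8] T. Donchev, Lower semicontinuous differential inclusions. One-sided Lipschitz approach, Colloq. Math. 74 (1998) 177–184.

[9] T. Donchev, Semicontinuous differential inclusions, Rend. Sem. Mat. Univ. Padova 101 (1999) 147–160.

[10] T. Donchev, Approximation of the solution set of optimal control problems, in: Large-Scale Scientific Computing, Lecture Notes in Computer Science, vol. 3743, Springer, Berlin, 2006.

[11] T. Donchev, E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, SIAM J. Control Optim. 36 (1998) 780–796.

[12] T. Donchev, E. Farkhi, B.S. Mordukhovich, Discrete approximations, relaxation, and optimization of one-sided Lipschitzian differential inclusions in Hilbert spaces, Research Report 2007 #1, Department of Mathematics, Wayne State University; J. Differential Equations 243 (2007) 301–328. Theorem numbers refer to the report.

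[13] A. Jourani, D. Narváez, E. Vilches, A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation, arXiv:2609.14456 (2026).

[14] N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

[15] B.S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, SIAM J. Control Optim. 33 (1995) 882–915.

[16] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation, II: Applications, Springer, Berlin, 2006.

[17] B.S. Mordukhovich, Y. Tian, Implicit Euler approximation and optimization of one-sided Lipschitzian differential inclusions, arXiv:1410.2207 (2014).

[18] M.J. Neely, Stochastic Network Optimization with Application to Communication and Queueing Systems, Morgan & Claypool, 2010.

[19] A. Pliś, Trajectories and quasitrajectories of an orientor field, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys. 11 (1963) 369–370.

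[20] A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984) 439–466.
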